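# Optimal Task Generalisation for Teams of Colliding Agents from a Single-Agent Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal zero-shot task generalisation is possible in cooperative multi-agent reinforcement learning (MARL), but the known guarantee needs a value function whose size is exponential in the number of agents. We remove this cost for homogeneous agents that interact through collisions on an arbitrary map. For teams of up to $n$ agents, our *determinantal world value function* stores $n+1$ numbers for each single-agent state and goal, and is computed from the experience of one agent. With high probability it gives exact optimal values and joint actions for every task, joint state and team size simultaneously. Inference is polynomial in the numbers of agents, goals and individual actions, and polylogarithmic in the size of the map. Tasks may also contain deadlines and discounting. We give extensions to move-dependent rewards and to agents that become obstacles on termination, and prove that no comparable result holds for arbitrary interactions or agent-specific rewards.

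## 1 Introduction

A warehouse fleet works on a fixed floor while its orders keep changing. The shelves worth visiting, their urgency and the number of robots on duty all vary from one task to the next. A controller should be able to learn the floor once and then act optimally in each new task, including deciding which robot gives way in a narrow aisle.

Rosen et al. (2024) proved a guarantee of this kind by extending world value functions (WVFs) (Nangue Tasse et al., 2020) to teams. Under deterministic dynamics, the WVF of one task determines the optimal values of every task that differs from it in terminal rewards. However, their WVF is indexed by joint states, joint goals and joint actions. Learning, storage and inference are therefore exponential in the team size. They evaluate the method with two homogeneous agents and name scaling to more agents as a limitation.

Other approaches avoid the joint space at a price. Optimal transport over single-agent values is exact for deterministic agents that do not interact (Terpin et al., 2024), and has bounded loss under noise and weak coupling (Pezzetti et al., 2026). It does not account exactly for collisions. Composing per-agent successor features can be worse than every stored policy when transitions are coupled (Zhao & Li, 2026). Path finding for interchangeable agents handles collisions and deadlines exactly (Yu & LaValle, 2013; Fine et al., 2023), but solves a flow problem over the time-expanded map for each new instance.

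In this work we show that one table of single-agent quantities suffices for exact inference under collisions, with no planning on the map. We first prove that a team can fill given goals by given deadlines precisely when a small determinant of table entries is non-zero. We then use this test to solve any new task by matroid intersection. For $N$ agent states, $k$ goals and $b$ actions per agent, the costs compare as follows.

| Method | Stored | Cost of acting in a new task |
|---|---|---|
| WVF | up to $(Nkb)^n$ values | up to $(kb)^n$ look-ups |
| Flow-based planning | the map | a flow problem on $N\times$ horizon vertices |
| This paper | $(n+1)kN$ numbers | $O(n^5k+n^4b)$ operations |

Our numbers have $O(n\log N)$ bits. Permutation symmetry reduces the first row by a factor of at most $n!$.

The link between determinants and disjoint paths is due to Karlin & McGregor (1959), Lindström (1973) and Gessel & Viennot (1985). Random linear encodings of static connectivity were used by Cheung et al. (2013) and Kratsch & Wahlström (2014). We also draw on repeated flows and cuts over time (Ford & Fulkerson, 1958), on Klinz's subset criterion for flows over time (see Hoppe & Tardos, 2000), and on generic ranks of structured systems (van der Woude, 1991). Our contribution is to show that a window of only $n-1$ terms of one stationary recursion determines every feasible schedule of a team, however long the horizon, and to derive task generalisation from this.

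## 2 Background

Rosen et al. (2024) consider centrally controlled, deterministic worlds in which each agent terminates on reaching a goal. Call an agent *active* until then. Their Theorem 5, with the sign and indicator used in its proof, states that

$$Q^*_{M_2}(\mathbf s,\mathbf a)=\max_{\mathbf g}\Big\{\bar Q^*_{M_1}(\mathbf s,\mathbf g,\mathbf a)+\sum_{i\text{ active}}\big(\hat R^i_{M_2}(g^i)-\hat R^i_{M_1}(g^i)\big)\Big\},\tag{1}$$

where $\bar Q^*_{M_1}$ is the optimal WVF of task $M_1$ and $\hat R^i_M$ is the terminal reward of agent $i$ in task $M$. Section 4 shows that exponential storage is unavoidable at this level of generality. We therefore study the warehouse setting that motivates their work.

A *collision world* is specified by a directed graph $(\mathcal X,E)$ on $N$ agent states, with a loop at every vertex and out-degree at most $b$. A set $G\subset\mathcal X$ of $k$ *goals* has no outgoing arcs except loops. The other vertices are *cells*. A joint state places at most $n\le k$ agents on distinct vertices. In a joint action each agent follows one arc, and following a loop is called *waiting*. The action is *legal* if the agents end on distinct vertices and no two exchange places. A rule that resolves illegal actions into legal ones adds no transitions, so we consider only legal actions. We write $d(u,g)$ for the distance from $u$ to $g$, which may be infinite.

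The grid world of Rosen et al. has this form when waiting and terminating are separate actions and a terminated agent vacates its square. Subsection 3.3.1 treats agents that keep their square.

A *task* $M$ is a real function $\rho_M(g,t)$ that is non-increasing in $t\ge1$. It gives the return of an agent that enters $g$ after $t$ steps. The *step-cost tasks*

$$\rho_M(g,t)=\hat R_M(g)-\lambda(t-1),\qquad\lambda\ge0,$$

are those used by Rosen et al. in their grid world. For $\hat R\ge0$, further examples are discounted returns $\gamma^{t-1}\hat R(g)$ and deadlines $\hat R(g)\mathbb 1_{t\le D_g}$.

A plan is *proper* if every agent reaches a goal. We let $V_M^*(\mathbf s)$ be the supremum of the total return of the active agents over proper plans, or $-\infty$ if there is no such plan. If $\mathbf a$ leads to $\mathbf s'$, then

$$Q^*_M(\mathbf s,\mathbf a)=\sum_{g\text{ entered under }\mathbf a}\rho_M(g,1)+V^*_{M^+}(\mathbf s'),\qquad \rho_{M^+}(g,t):=\rho_M(g,t+1).\tag{2}$$

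An *operation* is an arithmetic step or comparison on stored numbers or returns, or an evaluation of $\rho_M$.

## 3 Task Generalisation via Determinantal World Value Functions

### 3.1 Determinantal World Value Functions

Distances do not reveal whether two agents need the same cell at the same time. To record this, we give each move a random weight. Fix $\delta\in(0,1)$ and let $\mathbb F$ be the field whose size $q$ is the least power of two with

$$q\ge 4nN(2N^3)^n/\delta .$$

Draw independent uniform elements of $\mathbb F$: one $x_{uv}$ for each non-loop arc, and $\alpha_u$, $\beta_g$ and $y_{ug}$ for each cell $u$ and goal $g$.

**Definition 1.** *The walk sums are given by the Bellman recursion*

$$p_0(u,g)=\mathbb 1_{u=g},\qquad p_t(u,g)=\sum_{(u,v)\in E,\ v\ne u}x_{uv}\,p_{t-1}(v,g),$$

*with $p_t=0$ for $t<0$. For a cell $u$, their delayed version is*

$$w(u,g,T)=\sum_{0\le a\le t\le T}\alpha_u^{a}\;p_{t-a}(u,g)\;\beta_g^{T-t}.$$

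Here $a$ is a departure time and $t$ is an arrival time. We keep $w$ only for deadlines close to the shortest travel time.

**Definition 2.** *For a cell $u$, a goal $g$ and an integer $T\ge0$, the determinantal world value function (DWVF) is*

$$\bar W(u,g,T):=\begin{cases}w(u,g,T)&\text{if }T<d(u,g)+n-1,\\ y_{ug}&\text{otherwise.}\end{cases}$$

*For $u\in G$ we set $\bar W(u,g,T):=\mathbb 1_{u=g}$.*

Since $w(u,g,T)=0$ for $T<d(u,g)$, the entry for $(u,g)$ consists of one distance and $n$ field elements. It does not depend on the task.

A WVF has mastery if it encodes how to reach every reachable joint goal. We ask for the arrival times as well.

**Definition 3.** *A schedule is a list $(g_j,T_j)_{j\le m}$ of distinct goals and integer deadlines $T_j\ge0$. It is feasible from distinct vertices $s_1,\dots,s_m$ if $m$ agents starting there have a plan in which each $g_j$ is occupied at time $T_j$. The DWVF has timed mastery if, for all $m\le n$, all such vertices and all schedules,*

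$$\text{the schedule is feasible}\iff \det\big[\bar W(s_i,g_j,T_j)\big]_{i,j\le m}\ne0 .$$

**Theorem 1.** *In every collision world, $\bar W$ has timed mastery with probability at least $1-\delta$. For every draw of the weights, a non-zero determinant implies feasibility.*

The appendix contains the proofs of all theorems. As an example, take $n=2$, with both agents two moves from both goals. If all routes pass through one cell $v$, then $\bar W(s_i,g_j,2)=x_{s_iv}x_{vg_j}$. This matrix has rank one, so the deadlines $(2,2)$ are rejected. If a second middle cell is available, the determinant is a non-zero polynomial in the weights. The distances from agents to goals are the same in both cases.

The threshold $n-1$ in Definition 2 is sharp. If $n$ agents stand next to a single cell that leads to all goals, the last one arrives at least $n-1$ steps late. Switching to $y_{ug}$ any earlier would accept an infeasible schedule.

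### 3.2 Task Generalisation

Let the active agents of $\mathbf s$ be at $s_1,\dots,s_m$. Only the following pairs, of which there are at most $n^2k$, need to be considered:

$$\Omega(\mathbf s):=\big\{(g,\ d(s_i,g)+e): g\text{ unoccupied},\ i\le m,\ d(s_i,g)<\infty,\ 0\le e\le n-1\big\}.$$

Our main result replaces the joint table in (1) by the DWVF.

**Theorem 2.** *Let $\bar W$ have timed mastery. For every task $M$ and every joint state $\mathbf s$ of at most $n$ agents:*

*(i) With the maximum taken over schedules drawn from $\Omega(\mathbf s)$,*

$$V^*_M(\mathbf s)=\max\Big\{\sum_{j\le m}\rho_M(g_j,T_j)\ :\ \det\big[\bar W(s_i,g_j,T_j)\big]\ne0\Big\}.$$

*(ii) This value, a maximising schedule if one exists, and $Q^*_M(\mathbf s,\mathbf a)$ for any given $\mathbf a$ can be computed in $O(n^5k)$ operations.*

*(iii) Given that schedule, an optimal plan can be executed with $O(n^4b)$ operations per timestep.*

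*Each computation reads only the entries of the occupied vertices and their successors.*

Besides reducing the cost, Theorem 2 covers tasks that a formula such as (1) cannot. Place two agents in separate one-way corridors, with lengths $(3,3)$ in one world and $(2,4)$ in another. The step-cost WVFs agree at the initial state, but only the first world can meet a common deadline of three steps.

### 3.3 Other Warehouse Rules

Two variations of the model can be handled with longer windows and time-dependent weights.

#### 3.3.1 Parked Agents

In a *parking world*, each goal is entered from a single cell, its *door*, and different goals have different doors. While a goal is occupied, no agent may be on its door. Terminated agents therefore become obstacles.

**Theorem 3.** *For every parking world, a table of $O(n^2k^2(N+n^2))$ numbers of $O(n\log N+\log(1/\delta))$ bits can be computed from the single-agent graph in polynomial time, such that the following holds with probability at least $1-\delta$. For every step-cost task and joint state, $V^*_M(\mathbf s)$ is determined by $\mathrm{poly}(n,k)$ entries and can be computed in $(3nk)^n\,\mathrm{poly}(n,k)$ operations.*

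By (2), the same holds for $Q^*_M$. Learning and storage remain polynomial, and the number of inference operations is still independent of $N$. Section 4 shows that polynomial inference is unlikely here.

#### 3.3.2 Move-Dependent Rewards

Return to collision worlds and give each arc leaving a cell, including its loop, an integer cost in $\{1,\dots,c_{\max}\}$. Assume that waiting costs no more than moving from the same cell to another cell. An agent's return is now $\hat R_M(g)$ minus its total cost.

**Theorem 4.** *In this setting, a table with $\mathrm{poly}(n,c_{\max},\log(N/\delta))$ bits for each vertex and goal can be computed in time $\mathrm{poly}(N,c_{\max},\log(1/\delta))$, such that the following holds with probability at least $1-\delta$. For all terminal rewards and joint states, $V^*_M(\mathbf s)$ and an optimal joint action can be computed in $\mathrm{poly}(n,k,b,c_{\max})$ operations.*

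### 3.4 Learning a DWVF

The DWVF needs one observation of each single-agent transition and no multi-agent experience. Distances are found by one breadth-first search per goal. Since $d(u,g)\le d(v,g)+1$ on every arc $(u,v)$, the values $p_t(u,g)$ with $t\le d(u,g)+n-2$ depend only on values in the corresponding windows of the successors of $u$. Two scalar recursions then give $w$ (Appendix A.2). The total is $O(nk|E|)$ operations, a factor of $n$ more than for the distances alone.

## 4 Lower Bounds

We now show why Theorem 2 needs collision-only interactions, shared rewards and agents that vacate the floor.

**Theorem 5.**

*(i) Let $2\le n\le k$. Among deterministic homogeneous worlds with arbitrary interactions and $n+k$ agent states, any encoding that determines the optimal values of all step-cost tasks needs at least $\binom kn$ bits in the worst case.*

*(ii) Consider collision worlds with two agents, two goals and agent-specific terminal rewards. If a fixed rule recovers $V^*_M(\mathbf s)$ from the task and from labels attached to the occupied vertices and the goals, then labels of $\Omega(\sqrt N)$ bits are needed in the worst case.*

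*(iii) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, parking worlds have no polynomial-size encoding from which the optimal values of all step-cost tasks and joint states can be computed in polynomial time.*

For comparison with (ii), Theorem 2 gives labels of $O(\log N)$ bits when the two agents share their rewards. Ma (2026) proved that sum-of-costs path finding for interchangeable agents that stay on their goals is NP-hard. Part (iii) is a variant that permits unlimited preprocessing of the world.

## 5 Conclusion

For homogeneous agents that interact through collisions, optimal task generalisation does not require learning in the joint space. A single-agent table determines every feasible schedule of the team. It gives optimal behaviour across terminal rewards, deadlines, discount factors and team sizes at polynomial cost. Our result covers a narrower class of worlds than (1), and Theorem 5 shows that some such restriction is necessary. Like (1), it assumes deterministic dynamics and centralised control. We have not evaluated it empirically, and we do not know whether $n$ field elements per entry are required.

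## A Appendix

### A.1 Proofs & Supporting Lemmas

The *time-expanded graph* has vertices $(v,t)$ and an arc $(u,t)\to(v,t+1)$ for each $(u,v)\in E$. A plan gives vertex-disjoint paths in this graph. Conversely, vertex-disjoint paths give a plan with the same occupied vertices at every time: whenever two agents would exchange places, both wait and they exchange the remainders of their paths.

We use the Schwartz–Zippel lemma (Schwartz, 1980): a non-zero polynomial of degree $D$ vanishes at a uniformly random point over a field of size $q$ with probability at most $D/q$.

#### A.1.1 Timed Mastery

In Lemmas 1–3, $s_1,\dots,s_m$ are distinct cells, $1\le m\le n$, $(g_j,T_j)_{j\le m}$ is a schedule, and $\theta=\max_jT_j$.

**Lemma 1.** *If the schedule is infeasible, then $[\bar W(s_i,g_j,T_j)]$ is singular for every choice of weights.*

*Proof.* Work in the time-expanded graph on times $0,\dots,\theta$. There cannot be $m$ disjoint paths from the sources $(s_i,0)$ to the sinks $(g_j,T_j)$. Indeed, goals are absorbing, so such paths could be extended by waiting to give a feasible plan. By Menger's theorem, some vertex set $Z$ with $|Z|<m$ meets every source–sink path.

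Let $R$ be the set of vertices reachable from a source by a path avoiding $Z$. Every source lies in $R\cup Z$, no sink lies in $R$, and every arc leaving $R$ ends in $Z$. Define

$$\tau(v)=|\{t:(v,t)\notin R\}|,\qquad z(v)=|\{t:(v,t)\in Z\}|,$$

and let $\kappa(v)$ be the maximum of $0$ and of $\tau(v)-\tau(u)-1$ over non-loop arcs $(u,v)$.

*Step 1: counting $Z$.* Fix an arc $(u,v)$. There are $\tau(v)-\mathbb 1_{(v,0)\notin R}$ times $t\ge1$ with $(v,t)\notin R$. For at most $\tau(u)$ of them, $(u,t-1)\notin R$. For all the others, $(v,t)\in Z$. Hence

$$|\{t\ge1:(v,t)\in Z\}|\ \ge\ \tau(v)-\tau(u)-\mathbb 1_{(v,0)\notin R}.\tag{3}$$

In particular $z(v)\ge\kappa(v)$ for all $v$. Put

$$I=\{i:\tau(s_i)=0\},\qquad J=\{j:\tau(g_j)>T_j\}.$$

For $i\notin I$ we claim that $z(s_i)\ge\kappa(s_i)+1$. If $(s_i,0)\notin R$, this source lies in $Z$ and is not counted in (3), which proves the claim. If $(s_i,0)\in R$, then (3) gives $z(s_i)\ge\tau(s_i)-\tau(u)$ for every arc $(u,s_i)$. Also $z(s_i)\ge1$, since waiting at $s_i$ eventually leaves $R$. These two bounds prove the claim.

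For $j\notin J$, some $(g_j,t)$ with $t\le T_j$ lies in $R$, while $(g_j,T_j)$ does not. So $z(g_j)\ge1$.

Let $K$ be the set of pairs $(v,t)$ with $v\notin\{g_j:j\notin J\}$ and $\tau(v)-\kappa(v)\le t<\tau(v)$. Summing the bounds on $z$ gives

$$|K|+(m-|I|)+(m-|J|)\le|Z|<m.\tag{4}$$

*Step 2: $K$ meets all paths from $I$ to $J$ that do not wait.* Consider such a path from $(s_i,a)$ to $(g_j,t)$, with $i\in I$, $j\in J$ and $0\le a\le t\le T_j$. We have $a\ge\tau(s_i)$ and $t<\tau(g_j)$. Let $(v,r)$ be its first vertex with $r<\tau(v)$. The predecessor $(u,r-1)$ satisfies $r-1\ge\tau(u)$, so $r\ge\tau(v)-\kappa(v)$. The path visits no goal other than $g_j$, so $(v,r)\in K$.

*Step 3: rank.* Suppose $T_j\ge d(s_i,g_j)+n-1$ for some $i\in I$ and $j\in J$. Starting one shortest path at each of the times $0,\dots,n-1$ gives $n$ disjoint paths as in Step 2. This contradicts $|K|<n$. So the $I\times J$ block of our matrix has entries $w(s_i,g_j,T_j)$.

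Each such entry is a sum over the paths of Step 2, where a path has weight $\alpha_{s_i}^a\beta_{g_j}^{T_j-t}$ times its arc weights. Split each path at its first vertex in $K$. The possible prefixes depend only on $i$ and that vertex, and the possible suffixes only on that vertex and $j$. The block is thus a product of an $I\times K$ matrix and a $K\times J$ matrix, and has rank at most $|K|$. Restoring the other rows and columns raises the rank by at most $(m-|I|)+(m-|J|)$. By (4), the full rank is less than $m$. ∎

Now regard the weights as indeterminates. Let $P$ be the matrix over $\mathbb F(x)$ with rows $(i,a)$ for $0\le a\le\theta$, columns $(j,t)$ for $0\le t\le T_j$, and entries $p_{t-a}(s_i,g_j)$. Let $P[I,J]$ be its submatrix with $i\in I$ and $j\in J$. The next proof follows the duality argument of Ford & Fulkerson (1958).

**Lemma 2.** *If the schedule is feasible, then $\operatorname{rank}P[I,J]\ge|I|+|J|-m$ for all $I,J\subseteq\{1,\dots,m\}$.*

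*Proof.* Build a network with a root $o$ and, for each $v\in\mathcal X$, an arc $v^-\to v^+$ of capacity one and profit zero. Add the following uncapacitated arcs:

- $o\to s_i^-$ with profit $0$, for $i\in I$;
- $u^+\to v^-$ with profit $-1$, for each non-loop arc $(u,v)$;
- $g_j^+\to o$ with profit $T_j+1$, for $j\in J$.

Let $\mu$ be the maximum profit of a circulation. By linear programming duality and total unimodularity, there are integer potentials $\pi$ with

$$\pi(s_i^-)\le0,\qquad \pi(v^-)\le\pi(u^+)+1,\qquad \pi(g_j^+)\ge T_j+1$$

on these three kinds of arc, and with $\sum_v\max\{0,\pi(v^+)-\pi(v^-)\}=\mu$.

In a feasible plan, at least $|I|+|J|-m$ agents travel from a start indexed by $I$ to a goal indexed by $J$. For such an agent, take the first time $t$ at which its position $v$ satisfies $t<\pi(v^+)$. This time exists because $T_j<\pi(g_j^+)$. If $t=0$, then $\pi(v^-)\le t$ by the first inequality. Otherwise its previous position $u$ has $\pi(u^+)\le t-1$, so $u\ne v$ and again $\pi(v^-)\le t$. Exactly $\mu$ integer pairs $(v,t)$ satisfy $\pi(v^-)\le t<\pi(v^+)$, and different agents use different pairs. Hence $\mu\ge|I|+|J|-m$.

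An integral optimal circulation decomposes into cycles. These all pass through $o$, since other cycles have negative profit. They give vertex-disjoint paths in $(\mathcal X,E)$. A path of length $\ell$ from $s_i$ to $g_j$ contributes $T_j+1-\ell\ge0$, and the contributions sum to $\mu$.

Set $x=1$ on these paths and $x=0$ elsewhere. For each path, take the rows $(i,a)$ and columns $(j,a+\ell)$ with $0\le a\le T_j-\ell$. Together they form an identity submatrix of order $\mu$. Specialisation cannot increase rank, so $\operatorname{rank}P[I,J]\ge\mu$. ∎

**Lemma 3.** *If the schedule is feasible, then $\det[\bar W(s_i,g_j,T_j)]$ is a non-zero polynomial in the weights.*

*Proof.* Rado's theorem (1942) states that a finite family of finite sets of vectors has linearly independent representatives if every subfamily spans a space of dimension at least its number of members.

Form a family as follows. For each $j$, take the set of columns $(j,\cdot)$ of $P$. For each $i$, take $\theta$ copies of the set of the $\theta+1$ unit vectors indexed by $(i,\cdot)$. Consider a subfamily that uses the column sets in $J$, and uses unit-vector sets for exactly the indices $i\notin I$. It has at most $|J|+\theta(m-|I|)$ members. By Lemma 2, its span has dimension

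$$(\theta+1)(m-|I|)+\operatorname{rank}P[I,J]\ \ge\ \theta(m-|I|)+|J|.$$

Independent representatives therefore exist. There are $m(\theta+1)$ of them, so they form a basis. This basis contains one column $(j,t_j)$ for each $j$ and omits one unit vector $(i,a_i)$ for each $i$. It follows that $\det[p_{t_j-a_i}(s_i,g_j)]\ne0$.

By multilinearity in rows and columns,

$$\det[w(s_i,g_j,T_j)]=\sum_{(a_i),(t_j)}\ \prod_i\alpha_{s_i}^{a_i}\prod_j\beta_{g_j}^{T_j-t_j}\ \det[p_{t_j-a_i}(s_i,g_j)].$$

The monomials in $\alpha$ and $\beta$ are distinct, so this polynomial is non-zero. It is obtained from $\det[\bar W(s_i,g_j,T_j)]$ by substituting $w(s_i,g_j,T_j)$ for each $y_{s_ig_j}$. The latter determinant is therefore non-zero too. ∎

**Proof of Theorem 1.** Suppose some $s_i$ is a goal. If it is not scheduled, its row is zero and the schedule is infeasible. If $s_i=g_j$, deleting row $i$ and column $j$ changes neither feasibility nor singularity. So we may assume that all $s_i$ are cells. The case $m=0$ is trivial.

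Lemma 1 shows that a non-zero determinant implies feasibility. For the converse, note that $\bar W(u,g,T)$ is constant for $T\ge2N-1$ and has degree at most $2N$. So at most $\sum_{m\le n}(2N^3)^m\le2(2N^3)^n$ different determinants occur, each of degree at most $2nN$. By Lemma 3, those of feasible schedules are non-zero polynomials. The probability that any of them vanishes is at most $4nN(2N^3)^n/q\le\delta$. ∎

#### A.1.2 Task Generalisation

We use weighted matroid intersection (Lawler, 1975). Given $r$ weighted vectors in $\mathbb F^m$, partitioned into classes, it finds a maximum-weight basis with at most one vector per class, or reports that none exists. It makes at most $m$ augmentations. Each costs $O(m^2r)$ operations, using Gaussian elimination and $O(m)$ rounds of Bellman–Ford on $O(mr)$ arcs.

**Proof of Theorem 2.** Terminated agents affect the others only by making their own goals unavailable, so we disregard them.

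(i) A schedule with non-zero determinant is feasible. Since $\rho_M$ is non-increasing in time, a plan that meets it earns at least $\sum_j\rho_M(g_j,T_j)$.

Conversely, take a proper plan with goals $g_j$ and arrival times $T_j$. Its determinant is non-zero by timed mastery. Let $T'_j$ be the largest time with $T'_j\le T_j$ and $(g_j,T'_j)\in\Omega(\mathbf s)$. It exists because the agent that enters $g_j$ starts within distance $T_j$ of it. We have $\bar W(s_i,g,T)=\bar W(s_i,g,T-1)$ unless $0\le T-d(s_i,g)\le n-1$. So replacing each $T_j$ by $T'_j$ leaves the matrix unchanged, and it does not lower the objective.

(ii) Give each $(g,T)\in\Omega(\mathbf s)$ the vector $(\bar W(s_i,g,T))_{i\le m}$, the weight $\rho_M(g,T)$ and the class $g$. Matroid intersection solves (i) in $O(m^3|\Omega(\mathbf s)|)=O(n^5k)$ operations. Since $M^+$ is also a task, (2) gives $Q^*_M$.

(iii) We maintain a feasible schedule for the active agents. Its deadlines are all positive, because these agents are on cells. Give each arc $(s_i,v)$ the vector $(\bar W(v,g_j,T_j-1))_{j\le m}$ and the class $i$. By timed mastery, the first step of a feasible plan gives a basis with one vector per class. We can therefore find some such basis in $O(m^4b)$ operations. Let $v_1,\dots,v_m$ be its successors.

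Independence implies that the $v_i$ are distinct. None is an occupied goal, since such a goal has the zero vector. Replacing exchanges by waits therefore gives a legal action that leads to $\{v_1,\dots,v_m\}$. By timed mastery, the deadlines $T_j-1$ are feasible from there. Remove the newly terminated agents and their goals, and repeat. Every original deadline is met, so the return is at least $V^*_M(\mathbf s)$. ∎

#### A.1.3 Other Warehouse Rules

We use the Lindström–Gessel–Viennot (LGV) lemma. In a finite weighted acyclic graph, the determinant of the matrix of path sums from $m$ sources to $m$ sinks is the signed sum of the weights of all systems of $m$ vertex-disjoint source–sink paths. With independent indeterminates on the arcs, different systems give different monomials.

The next lemma adapts the scheduling argument of Yu & LaValle (2012) to directed graphs with costs. For sets $S$ and $J$ of $m$ vertices, let $A(S,J)$ be the minimum, over bijections from $S$ to $J$, of the sum of the shortest-path costs.

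**Lemma 4.** *Consider a directed graph with a loop at every vertex and positive costs on its other arcs, and suppose $A(S,J)<\infty$. There are $m$ walks from $S$, on distinct vertices at all times, such that the $i$th waits $i-1$ steps, follows a path to a vertex of $J$ without waiting, and then stays there. The paths have total cost at most $A(S,J)$.*

*Proof.* Among non-negative integer flows on non-loop arcs with net outflow $\mathbb 1_S-\mathbb 1_J$, take one of minimum cost and, subject to this, of minimal support. Its cost is at most $A(S,J)$. If the support contained an undirected cycle, flow could be pushed either way around it. Both directions would then have zero cost, and pushing until an arc empties would shrink the support. So the support is a forest, and there are integer heights with $h(v)=h(u)+1$ on each of its arcs $(u,v)$. Order $S$ so that $h(s_1)\ge\dots\ge h(s_m)$.

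We extract paths in this order, keeping a remaining flow with net outflow $\mathbb 1_{S'}-\mathbb 1_{J'}$, where initially $S'=S$ and $J'=J$. From $s_i$, follow the remaining flow to a vertex $v$ with no outflow. Its inflow is $\mathbb 1_{J'}(v)-\mathbb 1_{S'}(v)$. If the path is non-trivial, then $v\in J'\setminus S'$ and the inflow is one. If it is trivial, then $v=s_i\in J'$ and the inflow is zero. Subtract the path, and remove $s_i$ from $S'$ and $v$ from $J'$. Now $v$ carries no flow and is not in $S'$, so no later path visits it.

Suppose walks $i<j$ meet at time $t$. Then walk $i$ has not reached its endpoint, so its height is $h(s_i)+\max\{0,t-i+1\}$. The height of walk $j$ is at most $h(s_j)+\max\{0,t-j+1\}$. Equality forces both maxima to be zero. Both walks are then at their starts, which are distinct, a contradiction. ∎

**Proof of Theorem 3.** Let $L=\binom n2$ and $H=N+L$. Give independent uniform weights to the arcs of the time-expanded graph of the cells, up to time $H$. The field size is fixed below.

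*The table.* A *segment* is a walk of positive length from a cell to a door, with no door in its interior. Let $d^\circ(u,v)$ be the least length of a segment from $u$ to $v$. Store these lengths. Also store the total weight of the segments from $(u,t)$ to $(v,t')$ whenever $0\le t'-t-d^\circ(u,v)\le L$ and either $t=0$ or $u$ is a door. This gives $O((N+kH)k(L+1))$ numbers, computable by dynamic programming.

*Candidates.* Given $\mathbf s$, delete the doors of occupied goals. Let $d'$ and $A$ refer to the remaining graph of cells, with unit costs. The distances $d'$ from the active positions $S=\{s_1,\dots,s_m\}$ to the doors follow from $d^\circ$ by shortest-path computations on at most $n+k$ vertices.

Fix a set $J$ of $m$ remaining doors with $A(S,J)<\infty$. A best plan that fills their goals minimises $\sum_it_i$, where agent $i$ is at its door $v_i$ at time $t_i$ and enters the goal on the next step. By Lemma 4, such a plan satisfies

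$$\sum_it_i\le A(S,J)+L.\tag{5}$$

Call $(v_i,t_i)_{i\le m}$ a *candidate* if its doors are distinct, $t_i\ge d'(s_i,v_i)$ for all $i$, and (5) holds for $J=\{v_1,\dots,v_m\}$. The excesses $t_i-d'(s_i,v_i)$ then sum to at most $L$. So each $t_i\le H$, and there are at most $k^n\binom{L+n}{n}\le(3nk)^n$ candidates. It remains to decide which are achievable.

*Testing a candidate.* Delete all $(v_j,t)$ with $t>t_j$ from the time-expanded graph. The candidate is achievable exactly when the sources $(s_i,0)$ can be joined to the sinks $(v_j,t_j)$ by disjoint paths. By LGV, this holds exactly when the matrix of path sums has a non-zero determinant as a polynomial.

An entry with $t_j>d'(s_i,v_j)+L$ may be replaced by zero. Indeed, by (5), any permutation using it also uses an entry with $t_{j'}<d'(s_{i'},v_{j'})$, and that entry is zero.

Every walk counted by a remaining entry is within $L$ of shortest. Hence each of its segments is within $L$ of shortest, and it visits a door $v$ only at times in $d'(s_i,v)+\{0,\dots,L\}$. Such a walk splits uniquely into segments. The entry is therefore a sum of products of stored numbers, computable by dynamic programming over the at most $k(L+1)$ undeleted door–time pairs in these windows. The windows do not depend on the candidate, so $\mathrm{poly}(n,k)$ table entries suffice in total.

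Over all joint states and candidates there are $N^{O(n)}$ determinants, each of degree at most $nH$. A field of size $N^{O(n)}/\delta$ makes all tests correct with probability at least $1-\delta$. ∎

**Proof of Theorem 4.** Give goal loops cost zero. Let $d_c$ denote shortest-path cost, $L=c_{\max}\binom n2$ and $H=c_{\max}N+L$. Let $\mathrm{OPT}(S,J)$ be the least cost of a plan from the occupied set $S$, including terminated agents, to the goal set $J$. By Lemma 4,

$$A(S,J)\le\mathrm{OPT}(S,J)\le A(S,J)+L.$$

In an optimal plan, each agent thus pays at most $L$ more than its own shortest-path cost, and so arrives by time $H$.

Give the time-expanded arcs independent uniform weights. Let $f_{ug}(\xi)$ be the sum, over paths from $(u,0)$ to $(g,H)$, of the path weight times $\xi^{\text{cost}}$. Store $d_c(u,g)$ and the coefficients of $f_{ug}$ in degrees $d_c(u,g),\dots,d_c(u,g)+L$, which are found by dynamic programming.

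Replacing an exchange by two waits does not increase cost. So by LGV, for indeterminate weights, the lowest degree in $\det[f_{ug}]_{u\in S,g\in J}$ is $\mathrm{OPT}(S,J)$. There are $N^{O(n)}$ pairs $(S,J)$, and the lowest coefficients have degree at most $nH$ in the weights. A field of size $HN^{O(n)}/\delta$ keeps them all non-zero with probability at least $1-\delta$.

To evaluate a finite $\mathrm{OPT}(S,J)$, solve the assignment problem for $A(S,J)$. This gives integer dual variables with $a_u+a'_g\le d_c(u,g)$ whose total is $A(S,J)$. Divide row $u$ by $\xi^{a_u}$ and column $g$ by $\xi^{a'_g}$, and compute the determinant modulo $\xi^{L+1}$. This uses only stored coefficients and $\mathrm{poly}(n,c_{\max})$ operations.

We finish with two published results. First, for a polynomial matrix of full row rank, the negated lowest degrees of its maximal minors form a valuated matroid, and still do after column weights are added. Given one base, a valuated matroid can be maximised greedily with polynomially many evaluations (Dress & Wenzel, 1990). Bipartite matching supplies a set $J$ with $A(S,J)<\infty$, if one exists. We can therefore maximise $\sum_{g\in J}\hat R_M(g)-\mathrm{OPT}(S,J)$. Subtracting the rewards of goals already occupied gives $V^*_M(\mathbf s)$.

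Second, given valuated matroids on the two sides of a weighted bipartite graph, a matching that maximises its weight plus the valuations of its two end sets can be found in oracle-polynomial time (Murota, 1996). Fix a maximising $J$. Applying the first result to the transposed matrix shows that $S'\mapsto-\mathrm{OPT}(S',J)$ is a valuated matroid on the successors of $S$, with $S$ as a base. So we can choose distinct successors $S'$ that minimise the cost of the moves plus $\mathrm{OPT}(S',J)$. Replacing exchanges by waits gives an optimal legal action. ∎

#### A.1.4 Lower Bounds

**Proof of Theorem 5.** Throughout, $\lambda=1$.

(i) Take $n$ occupied cells, each with an arc to all $k$ goals. For a family $\mathcal F$ of $n$-subsets of $G$, alter the collision dynamics so that an attempt by all agents to enter a set in $\mathcal F$ simultaneously leaves them in place. This world is deterministic and homogeneous. For an $n$-set $J$, let the terminal reward be $2$ on $J$ and $0$ elsewhere. The optimal value is $2n$ exactly when $J\notin\mathcal F$. Hence all $2^{\binom kn}$ families need different encodings.

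(ii) Let $B\in\{0,1\}^{r\times r}$. For $1\le i\le r$, take a directed path $U_i(0),\dots,U_i(2r+i)$ followed by an arc to $g_1$. For $1\le j\le r$, take a directed path $U'_j(0),\dots,U'_j(2r+j)$ followed by an arc to $g_2$. Identify $U_i(i+j)$ with $U'_j(i+j)$ when $B_{ij}=1$. Then $N=\Theta(r^2)$, and every move between different cells raises the index by one.

A walk that leaves $U_i$ along $U'_j$ can next join only a path $U_{i'}$ with $i'>i$, which ends at a higher index. So $U_i$ is the unique fastest route from $U_i(0)$ to $g_1$. Likewise $U'_j$ is the unique fastest route from $U'_j(0)$ to $g_2$.

Give agent 1 reward $4r$ at $g_1$, give agent 2 reward $4r$ at $g_2$, and set the other terminal rewards to zero. From $(U_i(0),U'_j(0))$, the value is $4r-i-j$ exactly when the two fastest routes do not collide, that is, when $B_{ij}=0$. Thus $2r+2$ labels determine $r^2$ arbitrary bits, so in some world one of them has $\Omega(r)$ bits.

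(iii) Fix $\nu$ Boolean variables and number all possible three-literal clauses $1,\dots,r$, where $r=O(\nu^3)$. Create a door and a goal for each literal. Every literal door has an arc to a common *gate* cell. The gate has arcs to $r+1$ *exit* doors, each with its own goal. Add private one-way corridors with the following starts:

- for each variable, a start one move from its two literal doors;
- a *guard* start two moves from the gate;
- for clause $j$, a start $j+1$ moves from the doors of its literals.

This world depends only on $\nu$. Give literal goals reward $0$ and exit goals reward $2$. The return of a proper plan is then a constant determined by the starts, minus the number of waits by active agents. Given a formula, place agents on the variable starts, the guard start and the starts of its clauses. We show that a proper plan without waiting exists exactly when the formula is satisfiable.

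In such a plan, the guard is at the gate at time two. Each variable agent must therefore enter a literal goal at time two, closing its door. Declare that literal false. Each clause agent visits an open door of its own clause at time two or later, so every clause is satisfied.

Conversely, given a satisfying assignment, send the variable agents to the goals of the false literals. Send the agent of clause $j$ through a true literal, so that it reaches the gate at time $j+2$. The guard and the clause agents take different exits. No agent waits or collides.

A polynomial-size encoding with polynomial-time inference would thus serve as polynomial advice for 3-SAT. ∎

### A.2 Computing a DWVF

```
Input: the arcs observed by one agent, and the team bound n
Draw the weights x, α, β, y
for each goal g:
    compute d(·,g) by breadth-first search
    set p[0,g] = 1; every unset value is 0
    for e = 0, ..., n-2:
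        for each cell u with d(u,g) finite, in increasing order of d(u,g):
            t = d(u,g) + e
            p[t,u]   = sum of x[u,v] * p[t-1,v] over non-loop arcs (u,v)
            h[t,u]   = p[t,u] + β[g] * h[t-1,u]
            w(u,g,t) = h[t,u] + α[u] * w(u,g,t-1)
    store d(u,g), these values of w, and y[u,g] for each cell u
    clear p and h
```
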